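\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{graphicx}

\newtheorem{myclaim}{Claim}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\assign}{\textsc{Assignment}}
\newcommand{\goassign}{\textsc{$\alpha$-Globally Optimal Assignment}}
\newcommand{\ETH}{\textsf{ETH}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\best}{top}
\DeclareMathOperator{\outw}{out}
\DeclareMathOperator{\inw}{in}

\begin{document}\sloppy

\title{Beating $n!$ for Assignments Required to Be Pareto Optimal in Few Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Beating $n!$ for Pareto Optimality in Few Layers}
\institute{}
\maketitle

\begin{abstract}
In the \goassign\ problem, each of $n$ agents ranks some of $m$ items in each of $\ell$ layers, and we ask whether a single assignment is pareto optimal in at least $\alpha$ layers. Steindl and Zehavi solved the problem in time $\OO^*(n!)$. We give a deterministic algorithm with running time
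$\OO^*\big(\binom{\ell}{\alpha}\,2^{\OO(\alpha n(\log n)^{2/3}(\log\log n)^{5/3})}\big)$.
Thus, for every fixed $\alpha$, and for any number of items and layers, the dependence on $n$ drops from $n!$ to $(n!)^{o(1)}$. A second algorithm saves a factor of $2^{\omega(n)}$ over $n!$ whenever $\alpha=o(\log n)$ and $\ell$ is polynomial in $n$. For the parameter $m+\ell$ and unrestricted $\alpha$, we obtain running time $\OO^*(2^{\OO(\ell m\log m)})$ and a kernel with at most $m(m+1)2^{m\ell}$ agents. The kernel answers a question of Steindl and Zehavi. All results are unconditional.
\end{abstract}

\section{Introduction}

Allocating indivisible items according to ranked preferences is a basic task in social choice. In the \assign\ problem, also called house allocation, each of $n$ agents ranks some of $m$ items and may receive at most one of them. An assignment is \emph{pareto optimal} if no agent can be made better off without making another agent worse off. Such an assignment is easy to find: the pareto optimal assignments are exactly the outcomes of \emph{serial dictatorship}, in which the agents choose one after another \cite{AS98}.

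The situation changes when the agents have several rankings, which may reflect different criteria or different possible states of the world. Aziz, de Haan and Rastegari \cite{AHR17} showed that it is \textsf{NP}-complete to decide whether two preference profiles have a common pareto optimal assignment. Following the work of Chen, Niedermeier and Skowron \cite{CNS18} on stable marriage, Steindl and Zehavi \cite{SZ20} introduced \goassign. Its input consists of $\ell$ profiles, called \emph{layers}, and the assignment has to be pareto optimal in at least $\alpha$ of them.

Steindl and Zehavi solved this problem in time $\OO^*(n!)$ by trying all orders of the agents. They also gave two reductions from \textsc{$k\times k$ Permutation Clique}, both with $\alpha=\Omega(n)$, which exclude time $\OO^*(2^{o(n\log n)})$ under the Exponential-Time Hypothesis (\ETH). For the parameter $m+\ell$ they gave a kernel of size $\OO((m!)^{\ell+1})$, and asked whether a substantially smaller one exists. Their subsequent paper \cite{SZ21} concerns the verification of a given assignment. To our knowledge, the bound $\OO^*(n!)$ has not been improved, even for $\alpha=\ell=2$.

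In October 2026, \ETH\ was refuted in two preprints, one by OpenAI and one credited to Claude; see \cite{MIT26,Wit26} for accounts. For example, the satisfying assignments of a CNF formula with $N$ variables and $\OO(N)$ literal occurrences can be counted in time $2^{\OO(N/\sqrt{\log N})}$ \cite{Ring26}. Kundu et al.~\cite{KPSXZ26} turn such algorithms into faster algorithms for other problems by reducing these problems to satisfiability. The refutation removes the evidence that $n!$ is optimal, but it does not directly give a faster algorithm for our problem. Already for $m=n$, the natural encoding as a formula has a variable for each of the $n^2$ agent--item pairs, which is far too many.

\smallskip
\noindent\textbf{Contributions and Methods.}
Our main result is that the factor $n!$ can be replaced by $(n!)^{o(1)}$ whenever $\alpha$ is fixed. The preference lists may be incomplete and of any length, and $m$ and $\ell$ are unrestricted. Table~\ref{tab:results} compares our bounds with those of \cite{SZ20}. We do not improve on $n!$ for $\alpha=\Omega(\log n)$.

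\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\resizebox{\columnwidth}{!}{
\begin{tabular}{l|c|c}
Parameter & Steindl and Zehavi \cite{SZ20} & This paper\\
\hline
$n$ (time) & $n!$ & $\binom{\ell}{\alpha}\,2^{\OO(\alpha n(\log n)^{2/3}(\log\log n)^{5/3})}$ [T.\ref{thm:main}]\\
$n$ (time) & $n!$ & $\binom{\ell}{\alpha}\,2^{\OO(n)}\big(1+\frac{\ln n}{\alpha}\big)^{n}(n!)^{1-1/\alpha}$ [T.\ref{thm:tradeoff}]\\
$m+\ell$ (time) & $((m!)^{\ell+1})!$ & $\binom{\ell}{\alpha}\,2^{\OO(m)}(m!)^{\alpha-1}$ [T.\ref{thm:items}]\\
$m+\ell$ (kernel size) & $\OO((m!)^{\ell+1})$ & $\OO(\ell m^3 2^{m\ell})$ [T.\ref{thm:kernel}]
\end{tabular}}
\smallskip
\caption{Bounds for \goassign. Running times omit factors polynomial in the input size. The first two rows are improvements only for small $\alpha$; see Corollaries~\ref{cor:main} and~\ref{cor:tradeoff}.}
\label{tab:results}
\end{table}

\smallskip
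\noindent\textbf{Subfactorial Time for Fixed $\alpha$.}
Pareto optimality in a layer is witnessed by an order of the allocated items. In Section~\ref{sec:main} we guess only a coarse version of this order, namely a partition into $k$ consecutive \emph{slabs}. This costs $\OO(n\log k)$ bits per layer. Each slab can then be checked on its own, however long the preference lists are. It remains to ensure that the layers agree on the owner of every item, and we express this as a network of $k$ nodes that exchange $\OO(\alpha n\log n)$ bits in total. Such a network can be solved with a saving of almost $\sqrt{\log k}$ in the exponent. The two costs balance when $\log k$ is about $(\log n)^{2/3}$.

The algorithm for networks (Lemma~\ref{lem:network}) is an analogue, for constraints of large arity, of the counting algorithms that refuted \ETH, and it was prompted by their running time. We know the two original preprints only through later accounts, so we prove the form that we need in full. The argument may well coincide with theirs, and we claim no novelty for this tool. It uses interpolation on the middle levels of the hypercube, as in the non-rigidity theorem of Alman and Williams \cite{AW17}, and a pigeonhole argument on degrees in the spirit of Croot, Lev and Pach \cite{CLP17}.

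\smallskip
\noindent\textbf{Faster Algorithms for Larger $\alpha$.}
In Section~\ref{sec:larger} we prove a combinatorial dichotomy: a pareto optimal assignment either has a short encoding, or is witnessed by an order of the items from a short list. This gives an elementary algorithm that beats $n!$ for all $\alpha=o(\log n)$, provided that $\ell$ is polynomial in $n$. The same tools give time $\OO^*(2^{\OO(\ell m\log m)})$ for every $\alpha$. The bound stated in \cite{SZ20} for $m+\ell$ is doubly exponential, although their kernel and their $(nm)^{\OO(m)}$-time algorithm together yield $\OO^*(2^{\OO(\ell m^2\log m)})$.

\smallskip
\noindent\textbf{A Smaller Kernel.}
In Section~\ref{sec:kernel} we classify the agents by the sets of items that they prefer to a given item, instead of by their entire lists. Aziz and Mestre \cite{AM14} used similar signatures in a voting setting. This reduces the kernel size from $2^{\OO(\ell m\log m)}$ to $2^{\OO(\ell m)}$ and answers the first open question of \cite{SZ20}.

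\section{Preliminaries}
\label{sec:prelim}

We write $[t]=\{1,\ldots,t\}$, and $\log$ is the binary logarithm. The notation $\OO^*$ hides a polynomial in the input size whose degree is an absolute constant. All our algorithms are deterministic.

\smallskip
\noindent\textbf{Assignments and Layers.}
There is a set $A$ of $n\ge1$ agents and a set $I$ of $m\ge1$ items. In each layer $j\in[\ell]$, every agent has a \emph{preference list}, which is a strict linear order on the items that it \emph{accepts} in this layer. These lists form the profile $P_j$. The symbol $b_\emptyset\notin I$ stands for receiving nothing, and an agent prefers every item on its list to $b_\emptyset$.

An \emph{assignment} is a map $p:A\to I\cup\{b_\emptyset\}$ that gives each item to at most one agent, its \emph{owner}. We denote the set of allocated items by $I(p)$. The assignment is \emph{legal} in layer $j$ if every allocated item is accepted by its owner in that layer. It is \emph{pareto optimal} in layer $j$ if it is legal there, and no assignment that is legal there is at least as good for all agents and strictly better for one. We study the following problem.

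\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\goassign\\
\textbf{Input:} Agents $A$, items $I$, profiles $P_1,\ldots,P_\ell$, and $\alpha\in[\ell]$.\\
\textbf{Question:} Is some assignment pareto optimal in at least $\alpha$ layers?
\end{minipage}}

\medskip
\noindent\textbf{Pareto Optimality.}
Let $p$ be legal in layer $j$. An agent $a$ \emph{envies} an item $x$ in layer $j$ if it prefers $x$ to $p(a)$ there. The \emph{envy graph} $G_j(p)$ has vertex set $I(p)$, and it has an arc from $x$ to $x'$ if the owner of $x$ envies $x'$ in layer $j$. In these terms, the standard characterization by self loops and trading cycles reads as follows.

\begin{proposition}[Folklore; see \cite{AHR17,SZ20}]\label{prop:po}
An assignment $p$ is pareto optimal in layer $j$ if and only if it is legal in layer $j$, every item envied in layer $j$ belongs to $I(p)$, and $G_j(p)$ is acyclic.
\end{proposition}

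For $S\subseteq I$, let $\best_j(a,S)$ be the first item outside $S$ on the list of $a$ in layer $j$, or $b_\emptyset$ if there is none. Serial dictatorship in layer $j$ processes the agents in some order and gives each agent $a$ the item $\best_j(a,S)$, where $S$ is the set of items taken so far.

\begin{proposition}[\cite{AS98}; see also \cite{SZ20}]\label{prop:sd}
The assignments that are pareto optimal in a layer are exactly the outcomes of serial dictatorship in that layer.
\end{proposition}

In particular, every instance with $\alpha=1$ is a \textsf{Yes}-instance, so we assume $\alpha\ge2$ from now on. An item is \emph{reachable} in a layer if it is allocated by some assignment that is pareto optimal in that layer.

\begin{proposition}[Asinowski, Keszegh and Miltzow \cite{AKM16}]\label{prop:reach}
At most $\sum_{i=1}^n\lfloor n/i\rfloor\le n(1+\ln n)$ items are reachable in any one layer.
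\end{proposition}

The bound is stated in \cite{AKM16} for complete lists. To apply it to incomplete lists, append to each list a new private item, followed by all the missing items. Serial dictatorship then behaves as before, except that an agent takes its private item in place of $b_\emptyset$.

\smallskip
\noindent\textbf{Other Tools.}
A \emph{kernel} is a polynomial-time algorithm that outputs an equivalent instance whose size is bounded by a function of the parameter. We use K\H{o}nig's theorem, by which a bipartite multigraph of maximum degree at most $\Delta$ has a proper edge coloring with $\Delta$ colors, computable in polynomial time. We also use perfect hash families.

\begin{proposition}[\cite{AYZ95,NSS95}]\label{prop:hash}
For $1\le s\le n$, one can construct in time $2^{\OO(s)}n^{\OO(1)}$ a family of maps $[n]\to[s]$ such that every $s$-element subset of $[n]$ is mapped injectively by at least one of them.
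\end{proposition}

\section{Subfactorial Time for Fixed $\alpha$}
\label{sec:main}

We first define networks and show how to solve them. After that, we reduce \goassign\ to networks.

\begin{definition}
Let $d\ge2$ and $B\ge1$ be integers, let $V=\{0,1\}^d$ and let $k=2^d$. The elements of $V$ are \emph{nodes}, and the $N=k^2B$ elements of $E=V\times V\times[B]$ are \emph{wires}. The wire $(u,v,i)$ has \emph{tail} $u$ and \emph{head} $v$. For $Y\subseteq E$, let $\outw_u(Y)$ and $\inw_u(Y)$ be the sets of wires in $Y$ with tail $u$ and with head $u$, respectively. A \emph{network} specifies a $\{0,1\}$-valued function $f_u$ for each node $u$. A set $Y\subseteq E$ is a \emph{solution} if $f_u(\outw_u(Y),\inw_u(Y))=1$ for all $u\in V$.
\end{definition}

We think of $Y$ as the set of wires that carry the bit $1$. The two ends of a typical wire differ in about $d/2$ coordinates. The next lemma replaces the wires by much shorter connections, up to an error of low rank. Put $\lambda=\sqrt{d\ln d}$.

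\begin{lemma}\label{lem:split}
In time $N^{\OO(1)}$ one can compute rational matrices $S$ and $R$, with rows and columns indexed by $E$, such that:
\begin{enumerate}
\item $S+R=\Id$ and $\rank R\le 2N/d^2$.
\item If $S_{e,e'}\ne0$, then the tail of $e$ and the head of $e'$ differ in at most $2\lambda$ coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
Partition $E$ into the \emph{bundles} $\{(u,u+c,i)\mid u\in V\}$, for $c\in V$ and $i\in[B]$, where addition is modulo $2$. Both matrices will be block diagonal, with one block per bundle. Fix a bundle, and index its rows by their tails and its columns by their heads. Its block of the identity matrix then becomes the $V\times V$ matrix $T_c$ whose $(u,v)$ entry is $1$ if $v=u+c$ and $0$ otherwise.

Let $\mathbf{e}_1,\ldots,\mathbf{e}_d$ be the unit vectors, let $|c|$ be the number of ones in $c$, and set
\[
H=\sum_{i\,:\,c_i=1}\frac{\Id-T_{\mathbf{e}_i}}{2}.
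\]
The vectors $\chi_w=((-1)^{\langle w,u\rangle})_{u\in V}$, for $w\in V$, form a basis. With $h(w)=|\{i\mid c_i=w_i=1\}|$, we have $H\chi_w=h(w)\chi_w$ and $T_c\chi_w=(-1)^{h(w)}\chi_w$. Let $\pi$ be the polynomial of least degree with $\pi(h)=(-1)^h$ for all integers $h$ within distance $\lambda$ of $|c|/2$. Its degree is at most $2\lambda$. We let the block of $S$ be $\pi(H)$, and the block of $R$ be $T_c-\pi(H)$.

The entry $H_{u,v}$ vanishes unless $u$ and $v$ differ in at most one coordinate, and this implies the second condition. The block of $R$ maps $\chi_w$ to zero whenever $h(w)$ is within distance $\lambda$ of $|c|/2$. For uniformly random $w$, the number $h(w)$ is a sum of $|c|\le d$ independent fair bits. By Hoeffding's inequality, it is farther from $|c|/2$ with probability at most $2\exp(-2\lambda^2/d)=2/d^2$. So each of the $N/k$ blocks of $R$ has rank at most $2k/d^2$.\qed
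\end{proof}

\begin{lemma}\label{lem:network}
The solutions of a network can be counted using
\[
4^{k^2}\cdot N^{\OO(d)}\cdot 2^{\OO(N(\log d)^{5/2}/\sqrt d)}
\]
bit operations and evaluations of the functions $f_u$.
\end{lemma}

\begin{proof}
We may assume that $d$ exceeds a suitable constant, since otherwise exhaustive search meets the bound. Let $t=\lceil\log d\rceil$ and $g=\lfloor d/t\rfloor$, and fix disjoint sets $C_1,\ldots,C_g\subseteq[d]$ of $t$ coordinates each. Take $S$ and $R$ from Lemma~\ref{lem:split}, and introduce variables $z=(z_1,\ldots,z_g)$. Let $S(z)$ be obtained from $S$ by multiplying each entry $S_{e,e'}$ by all the variables $z_b$ for which the tail of $e$ and the head of $e'$ differ somewhere in $C_b$.

Call each set $\{u\}\times\{v\}\times[B]$ a \emph{cable}, and fix a linear order on $E$ in which every cable is an interval. For a matrix $M$ indexed by $E$, let $M[Y,Y']$ be the submatrix with rows $Y$ and columns $Y'$, both taken in this order. By convention, a non-square matrix has determinant $0$ and the empty matrix has determinant $1$. Define
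\[
Z(z)=\sum_{Y,Y'\subseteq E}\det\big((S(z)+R)[Y,Y']\big)\prod_{u\in V}f_u(\outw_u(Y),\inw_u(Y')).
\]
The minor $\det\Id[Y,Y']$ is $1$ if $Y=Y'$ and $0$ otherwise. Hence $Z(1,\ldots,1)$ is the number of solutions.

Every entry of $S(z)+R$ has total degree at most $2\lambda$, so $Z$ has total degree at most $2\lambda N$. Thus, in every monomial of $Z$, some variable has exponent at most $K=\lfloor2\lambda N/g\rfloor$. It therefore suffices to compute $Z$ modulo $z_b^{K+1}$ for each $b\in[g]$: every coefficient of $Z$ can be read from one of these $g$ polynomials.

Fix $b$. Partition $V$ into $2^t$ \emph{parts} of equal size according to the coordinates in $C_b$. Write $S(z)=M+z_bM'$, where $M$ keeps the entries $(e,e')$ for which the tail of $e$ and the head of $e'$ lie in the same part, and is zero elsewhere. Put $Q=z_bM'+R$. For disjoint $U,W\subseteq E$, let
\[
\sgn(U,W)=\prod_{e\in W}(-1)^{|\{e'\in U\,\mid\, e<e'\}|}.
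\]
We apply the Laplace expansion of the determinant of a sum to $(Q+M)[Y,Y']$. Writing $Y=U\cup W$ and $Y'=U'\cup W'$, we get
\begin{equation}\label{eq:expand}
Z(z)=\sum_{U,U'\subseteq E,\ |U|=|U'|}\det Q[U,U']\cdot F(U,U'),
\end{equation}
where
\begin{multline}\label{eq:inner}
F(U,U')=\sum_{W\subseteq E\setminus U,\ W'\subseteq E\setminus U'}\sgn(U,W)\,\sgn(U',W')\,\det M[W,W']\\
\cdot\prod_{u\in V}f_u(\outw_u(U\cup W),\inw_u(U'\cup W')).
\end{multline}
We show that few terms of \eqref{eq:expand} matter, and that each of them is cheap to compute.

\begin{myclaim}\label{cl:few}
If $|U|=|U'|>K+\rank R$, then $z_b^{K+1}$ divides $\det Q[U,U']$.
\end{myclaim}

\begin{proof}
Expand the determinant by linearity in the rows, taking each row either from $z_bM'$ or from $R$. A term with more than $\rank R$ rows from $R$ is zero. Every other term has more than $K$ rows from $z_bM'$.\qed
\end{proof}

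\begin{myclaim}\label{cl:cheap}
Each $F(U,U')$ can be computed using $4^{k^2}4^{N/d}N^{\OO(1)}$ operations on polynomials and evaluations of the functions $f_u$.
\end{myclaim}

\begin{proof}
For a part $\gamma$, let $W_\gamma$ consist of the wires of $W$ with tail in $\gamma$, and let $W'_\gamma$ consist of the wires of $W'$ with head in $\gamma$. Fix an order of the parts. Sort the rows of $M[W,W']$ by the part of their tail and the columns by the part of their head, keeping the original order within each part. The resulting matrix is block diagonal, possibly with non-square blocks. With our conventions,
\begin{equation}\label{eq:blocks}
\det M[W,W']=\pm\prod_\gamma\det M[W_\gamma,W'_\gamma],
\end{equation}
where the sign is the product of the signs of the two sorting permutations.

Sorting moves each cable as a whole. Hence the number of inversions of the row permutation is the sum of $|W\cap L|\cdot|W\cap L'|$ over a fixed set of pairs $L,L'$ of cables, and similarly for the columns. So the sign in \eqref{eq:blocks} depends only on the parities of $|W\cap L|$ and $|W'\cap L|$ for the $k^2$ cables $L$.

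Split the sum \eqref{eq:inner} according to the $4^{k^2}$ choices of these parities, and fix one choice. The sign in \eqref{eq:blocks} is now a known constant. Each parity condition concerns a single set $W_\gamma$ or $W'_\gamma$. Moreover, $\sgn(U,W)=\prod_\gamma\sgn(U,W_\gamma)$, and likewise for $\sgn(U',W')$. Finally, for $u\in\gamma$, the factor $f_u$ depends on $(W,W')$ only through $(W_\gamma,W'_\gamma)$. Therefore the sum is, up to the known sign, a product over the parts $\gamma$ of sums over the pairs $(W_\gamma,W'_\gamma)$. Exactly $N/2^t\le N/d$ wires have their tail in $\gamma$, and equally many have their head in $\gamma$. So each of these sums has at most $4^{N/d}$ terms. Each term takes $N^{\OO(1)}$ operations, using a division-free algorithm for the determinant \cite{Ber84}.\qed
\end{proof}

Let $\varepsilon=2\lambda/g+2/d^2=\Theta((\log d)^{3/2}/\sqrt d)$. Since $d$ is large, $\varepsilon<1$. By Claim~\ref{cl:few}, modulo $z_b^{K+1}$ we need only the terms of \eqref{eq:expand} with $|U|=|U'|\le\varepsilon N$. Their number is at most
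\[
(\mathrm{e}/\varepsilon)^{2\varepsilon N}=2^{\OO(N(\log d)^{5/2}/\sqrt d)},
\]
and we compute each of them by Claim~\ref{cl:cheap}. All polynomials that occur have at most $d$ variables and degree $N^{\OO(1)}$. Their coefficients have $N^{\OO(1)}$ bits when written over a power of a common denominator of the entries of $S$ and $R$. Hence one operation on polynomials costs $N^{\OO(d)}$ bit operations, and the bound follows.\qed
\end{proof}

We now return to assignments. Since $m$ may be much larger than $n$, we cannot afford to guess the set of allocated items among all subsets of $I$. The next lemma supplies a short list of candidates.

\begin{lemma}\label{lem:sets}
For any layer $j$, the sets $I(p)$, where $p$ is pareto optimal in layer $j$, can be listed in time $\OO^*(2^{\OO(n\log\log n)})$.
\end{lemma}

\begin{proof}
Call a pair $(A',X)$ with $A'\subseteq A$ a \emph{state} if serial dictatorship in layer $j$, applied to some order of $A'$, allocates exactly the items of $X$. Every order of $A'$ extends to an order of $A$. So, by Proposition~\ref{prop:sd}, the set $X$ consists of at most $n$ reachable items. By Proposition~\ref{prop:reach}, there are at most $2^n(\mathrm{e}(1+\ln n))^n$ states. We generate them by breadth-first search from $(\emptyset,\emptyset)$, where a step lets one more agent $a\notin A'$ take $\best_j(a,X)$. By Proposition~\ref{prop:sd}, the states with $A'=A$ give the required sets.\qed
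\end{proof}

\begin{theorem}\label{thm:main}
\goassign\ is solvable in time
\[
\OO^*\Big(\tbinom{\ell}{\alpha}\cdot2^{\OO(\alpha n(\log n)^{2/3}(\log\log n)^{5/3})}\Big).
\]
\end{theorem}

\begin{proof}
Set $d=\lceil(\log n)^{2/3}(\log\log n)^{5/3}\rceil$, $V=\{0,1\}^d$ and $k=2^d$, and order $V$ lexicographically. We may assume that $n$ is large enough that $d\ge2$ and $k^2\le n$. For bounded $n$, all outcomes of serial dictatorship can be tested in polynomial time.

We try all $\binom{\ell}{\alpha}$ sets of $\alpha$ layers. Fix one of them, and rename its layers $1,\ldots,\alpha$. An \emph{outline} consists of:
\begin{itemize}
\item a set $X\subseteq I$ from the list that Lemma~\ref{lem:sets} produces for layer $1$;
\item maps $\varphi_1,\ldots,\varphi_\alpha:X\to V$ such that each \emph{slab} $X_{j,u}=\varphi_j^{-1}(u)$ has at most $\lceil n/k\rceil$ items;
\item a map $\psi:A\to V\cup\{\bot\}$ such that every agent in $\psi^{-1}(\bot)$ accepts only items of $X$ in the layers $1,\ldots,\alpha$.
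\end{itemize}
As $|X|\le n$, all outlines can be enumerated in time $\OO^*(2^{\OO(\alpha nd)})$. We call a map $\mu:X_{j,u}\to A$ \emph{valid} if the following hold.
\begin{enumerate}
\item[(i)] For each $x\in X_{j,u}$, the agent $\mu(x)$ accepts $x$ in layer $j$, and every item that it prefers to $x$ in layer $j$ lies in $\bigcup_{v\le u}X_{j,v}$.
\item[(ii)] The digraph on $X_{j,u}$ that has an arc from $x$ to $x'$ whenever $\mu(x)$ prefers $x'$ to $x$ in layer $j$ is acyclic.
\item[(iii)] If $j=1$, then $\mu$ is a bijection from $X_{1,u}$ to $\psi^{-1}(u)$.
\end{enumerate}
Validity can be tested in polynomial time. A map $\mu:X\to A$ \emph{realizes} the outline if its restriction to $X_{j,u}$ is valid for all $j\in[\alpha]$ and $u\in V$.

\begin{myclaim}\label{cl:outline}
Some assignment is pareto optimal in all the layers $1,\ldots,\alpha$ if and only if some outline is realized.
\end{myclaim}

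\begin{proof}
$(\Rightarrow)$ Let $p$ be such an assignment, let $X=I(p)$, and let $\mu(x)$ be the owner of $x$. For each $j$, Proposition~\ref{prop:po} lets us order $X$ so that every arc of $G_j(p)$ points to an earlier item. Cut this order into $k$ consecutive, possibly empty, pieces of at most $\lceil n/k\rceil$ items each. Let these be the slabs $X_{j,u}$, in the order of $V$. Set $\psi(a)=\bot$ if $p(a)=b_\emptyset$, and $\psi(a)=\varphi_1(p(a))$ otherwise. An agent without an item envies every item that it accepts, and all envied items lie in $X$, so this is an outline. Conditions (i) and (ii) follow from Proposition~\ref{prop:po} and the choice of the orders, and (iii) follows from the definition of $\psi$.

$(\Leftarrow)$ Let $\mu$ realize an outline. By (iii), $\mu$ is a bijection from $X$ to $A\setminus\psi^{-1}(\bot)$. Let $p$ give each $x\in X$ to $\mu(x)$, and give $b_\emptyset$ to the other agents. Fix $j\in[\alpha]$. By (i) and the condition on $\psi^{-1}(\bot)$, the assignment $p$ is legal in layer $j$ and all envied items lie in $X=I(p)$. By (i), no arc of $G_j(p)$ leads to a later slab. Hence any cycle would stay inside one slab, which (ii) excludes. By Proposition~\ref{prop:po}, $p$ is pareto optimal in layer $j$.\qed
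\end{proof}

\begin{myclaim}\label{cl:wiring}
For each outline, one can construct in polynomial time a network on $V$ with $N\le4\alpha n\lceil\log n\rceil$ wires that has a solution if and only if the outline is realized. Its functions $f_u$ can be evaluated in polynomial time.
\end{myclaim}

\begin{proof}
The network passes the name of the owner of each item from one layer to the next. To spread this traffic evenly, we send it through relay nodes, as in a Clos network \cite{Clos53}.

Let $q=\lceil n/k^2\rceil$. For $j\in[\alpha-1]$, consider the bipartite multigraph whose sides are two copies of $V$, with an edge from $\varphi_j(x)$ to $\varphi_{j+1}(x)$ for each $x\in X$. Its maximum degree is at most $\lceil n/k\rceil\le kq$. By K\H{o}nig's theorem, it has a proper edge coloring with color set $V\times[q]$. Let $\rho_j(x)\in V$ be the first component of the color of the edge of $x$. For all $u,v\in V$, at most $q$ items satisfy $(\varphi_j(x),\rho_j(x))=(u,v)$, and at most $q$ items satisfy $(\rho_j(x),\varphi_{j+1}(x))=(u,v)$.

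The \emph{route} of $x$ is the sequence of nodes
\[
\varphi_1(x),\ \rho_1(x),\ \varphi_2(x),\ \ldots,\ \rho_{\alpha-1}(x),\ \varphi_\alpha(x),
\]
and two consecutive positions of a route form a \emph{hop}. For all $u,v\in V$, including $u=v$, at most $2\alpha q$ hops lead from $u$ to $v$. Set $B=2\alpha q\lceil\log n\rceil$. Then we can reserve for each hop from $u$ to $v$ its own \emph{register} of $\lceil\log n\rceil$ wires with tail $u$ and head $v$. Since $k^2q\le2n$, we have $N=k^2B\le4\alpha n\lceil\log n\rceil$.

Name the agents by distinct strings of $\lceil\log n\rceil$ bits. The function $f_u$ reads the registers leaving $u$ from its first argument and the registers entering $u$ from its second argument. It ignores unreserved wires, and it equals $1$ exactly when the following hold.
\begin{itemize}
\item Each of these registers holds the name of an agent.
\item Whenever $u$ occupies an inner position of a route, the registers of the two hops at this position hold the same name.
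\item For each $j\in[\alpha]$, the following map on $X_{j,u}$ is valid: it sends $x$ to the agent named on the hop or hops at position $2j-1$ of the route of $x$.
\end{itemize}
In a solution, all registers on the route of $x$ name the same agent $\mu(x)$, and the third condition says that $\mu$ realizes the outline. Conversely, if $\mu$ realizes the outline, then writing the name of $\mu(x)$ into all registers on the route of $x$, for every $x$, gives a solution.\qed
\end{proof}

The algorithm applies Lemma~\ref{lem:network} to the network of every outline, and answers \textsf{Yes} if some count is positive. It is correct by Claims~\ref{cl:outline} and~\ref{cl:wiring}. For the running time, note that $4^{k^2}\le4^n$ and $N^{\OO(d)}\le2^{\OO(\alpha nd)}$. By the choice of $d$,
\[
\frac{N(\log d)^{5/2}}{\sqrt d}
=\OO\!\left(\frac{\alpha n\log n\cdot(\log\log n)^{5/2}}{(\log n)^{1/3}(\log\log n)^{5/6}}\right)=\OO(\alpha nd).
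\]
So each set of $\alpha$ layers is handled in time $\OO^*(2^{\OO(\alpha nd)})$.\qed
\end{proof}

Since $\binom{\ell}{\alpha}\le\ell^\alpha$ and $\log(n!)=\Theta(n\log n)$, we obtain the following.

\begin{corollary}\label{cor:main}
For every fixed $\alpha$, \goassign\ is solvable in time $\OO^*(\ell^\alpha(n!)^{o(1)})$. For every fixed $\delta>0$, the instances with $\alpha\le(\log n)^{1/3-\delta}$ and $\ell\le2^n$ are solvable in time $\OO^*((n!)^{o(1)})$.
\end{corollary}

\section{Faster Algorithms for Larger $\alpha$}
\label{sec:larger}

The bound of Theorem~\ref{thm:main} exceeds $n!$ once $\alpha$ reaches $(\log n)^{1/3}$. The algorithms in this section cover a wider range of $\alpha$. They work with complete orders of the allocated items and do not use networks.

\begin{definition}
A \emph{schedule} is a sequence $\sigma=(x_1,\ldots,x_s)$ of distinct items. In layer $j$, the \emph{demand} for $x_i$ and the \emph{weight} of $\sigma$ are
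\[
D_j(\sigma,x_i)=\{a\in A\mid\best_j(a,\{x_1,\ldots,x_{i-1}\})=x_i\},\qquad
w_j(\sigma)=\prod_{i=1}^s|D_j(\sigma,x_i)|.
\]
The schedule \emph{certifies} an assignment $p$ in layer $j$ if it enumerates $I(p)$ and the owner of each $x_i$ belongs to $D_j(\sigma,x_i)$.
\end{definition}

For $X\subseteq I$, let $A_j(X)$ be the set of agents that accept some item outside $X$ in layer $j$.

\begin{lemma}\label{lem:certify}
An assignment $p$ is pareto optimal in layer $j$ if and only if some schedule certifies $p$ in layer $j$ and every agent in $A_j(I(p))$ receives an item.
\end{lemma}

\begin{proof}
The owner of $x_i$ belongs to $D_j(\sigma,x_i)$ exactly when it accepts $x_i$ and envies only items among $x_1,\ldots,x_{i-1}$. So a certifying schedule exists exactly when $p$ is legal, the agents with an item envy only items of $I(p)$, and $G_j(p)$ is acyclic. An agent without an item envies only items of $I(p)$ exactly when it is not in $A_j(I(p))$. The lemma follows from Proposition~\ref{prop:po}.\qed
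\end{proof}

We first show that schedules for all but one of the layers are enough to find an assignment.

\begin{lemma}\label{lem:complete}
Let $J\subseteq[\ell]$ and $j^*\in J$, let $X$ be a set of $s$ items, and for each $j\in J\setminus\{j^*\}$ let $\sigma_j$ be a schedule enumerating $X$. In time $\OO^*(2^{\OO(s)})$ one can decide whether there is an assignment $p$ with $I(p)=X$ that is pareto optimal in all layers of $J$ and is certified by $\sigma_j$ in each layer $j\in J\setminus\{j^*\}$.
\end{lemma}

\begin{proof}
The cases $s=0$ and $s>n$ are immediate. Let $A^*=\bigcup_{j\in J}A_j(X)$ and $D(x)=\bigcap_{j\in J\setminus\{j^*\}}D_j(\sigma_j,x)$. Call a sequence $(a_1,x_1),\ldots,(a_h,x_h)$, with distinct agents and distinct items of $X$, \emph{good} if $a_i\in D(x_i)$ and $\best_{j^*}(a_i,\{x_1,\ldots,x_{i-1}\})=x_i$ for all $i$. By Lemma~\ref{lem:certify}, we seek a good sequence of length $s$ that contains every agent of $A^*$.

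We try each map $\chi:A\to[s]$ from the family of Proposition~\ref{prop:hash}. For $Y\subseteq X$ and $C\subseteq[s]$ with $|Y|=|C|$, let $T(Y,C)$ be the largest number of agents of $A^*$ in a good sequence whose item set is $Y$ and whose agents are mapped bijectively to $C$ by $\chi$. If there is no such sequence, let $T(Y,C)=-\infty$. Then $T(\emptyset,\emptyset)=0$. For $Y\ne\emptyset$, considering the last pair of the sequence gives
\[
T(Y,C)=\max_{(a,x)}\ \Big(T\big(Y\setminus\{x\},C\setminus\{\chi(a)\}\big)+|\{a\}\cap A^*|\Big),
\]
where $x\in Y$, $a\in D(x)$, $\chi(a)\in C$ and $\best_{j^*}(a,Y\setminus\{x\})=x$. The table has at most $4^s$ entries. The required sequence exists if and only if $T(X,[s])=|A^*|$ for some $\chi$.\qed
\end{proof}

The next two lemmas form the dichotomy. Schedules of large weight are rare, and an assignment has a short encoding unless a schedule of large weight certifies it.

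\begin{lemma}\label{lem:count}
Let $t=n^{1/\alpha}$, $0\le s\le n$ and $j\in[\ell]$.
\begin{enumerate}
\item At most $t^s$ schedules of length $s$ satisfy $w_j(\sigma)>(n/t)^s$.
\item At most $(\mathrm{e}(1+\ln t)\,n/t)^s$ vectors $c\in[n]^s$ satisfy $\prod_ic_i\le(n/t)^s$.
\end{enumerate}
Each family can be listed in time equal to its bound, up to a polynomial factor.
\end{lemma}

\begin{proof}
For the first part, let the \emph{density} of a schedule $\sigma$ of length $h$ be $w_j(\sigma)/n^h$. The demands for the different items that can be appended to $\sigma$ are disjoint sets of agents. So the densities of the one-item extensions of $\sigma$ sum to at most the density of $\sigma$. It follows that the densities of all schedules of any one length sum to at most $1$, and that extending a schedule never increases its density. We generate the schedules by increasing length and keep those of density greater than $t^{-s}$. At most $t^s$ schedules of each length are kept, and those of length $s$ are the required ones.

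For the second part we use Rankin's trick. With $\beta=\ln t/(1+\ln t)$, the number of vectors is at most
\[
\sum_{c\in[n]^s}\Big(\frac{(n/t)^s}{\prod_ic_i}\Big)^{\beta}
=\Big((n/t)^\beta\sum_{i=1}^ni^{-\beta}\Big)^s
\le\Big(\frac{n\,t^{-\beta}}{1-\beta}\Big)^s
\le\Big(\frac{\mathrm{e}(1+\ln t)\,n}{t}\Big)^s.
\]
Here we used $\sum_{i\le n}i^{-\beta}\le n^{1-\beta}/(1-\beta)$ and $t^{1-\beta}\le\mathrm{e}$. We list the vectors by backtracking. There are no dead ends, since every prefix with product at most $(n/t)^s$ can be completed with ones.

All comparisons involving $t$ become comparisons of rational numbers after raising both sides to the power $\alpha$.\qed
\end{proof}

\begin{lemma}\label{lem:decode}
For each layer $j$ there is a polynomial-time procedure $\mathrm{Decode}_j$, mapping vectors over $[n]$ to assignments, with the following property. If $p$ is pareto optimal in layer $j$ and $s=|I(p)|$, then there are a vector $c\in[n]^s$ and a schedule $\sigma$ certifying $p$ in layer $j$ such that $\mathrm{Decode}_j(c)=p$ and $\prod_ic_i\le w_j(\sigma)$.
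\end{lemma}

\begin{proof}
The procedure maintains the set $S$ of allocated items. Each agent is \emph{free}, \emph{waiting} at an item, or \emph{finished}. Initially $S=\emptyset$ and all agents are free. While some agent is free, take the free agent $a$ of smallest index, and let $x=\best_j(a,S)$.
\begin{itemize}
\item If $x=b_\emptyset$, then $a$ receives $b_\emptyset$ and is finished.
\item Otherwise $a$ \emph{visits} $x$. If the visit \emph{succeeds}, then $a$ receives $x$ and is finished, $x$ is added to $S$, and all agents waiting at $x$ become free. If it does not succeed, then $a$ waits at $x$.
\end{itemize}
The vector $c$ decides which visits succeed. At the first visit to an item, the item is given the next unused entry $c_i$, and the $c_i$-th visit to this item is the one that succeeds. The procedure stops when no agent is free, or when it needs an entry and none is left. Unfinished agents then receive $b_\emptyset$. No agent visits an item twice, so the running time is polynomial.

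Given $p$, consider the same process with a different rule: a visit of $a$ to $x$ succeeds if and only if $p(a)=x$. We claim that every finished agent $a$ has received $p(a)$. Indeed, while this holds, an unfinished agent $a$ has $p(a)\notin S$. As $p$ is legal, $\best_j(a,S)$ is then either $p(a)$ or an item that $a$ envies, so the next step preserves the claim. By Proposition~\ref{prop:po}, it also follows that only items of $I(p)$ are visited.

Suppose that some agent is waiting when no agent is free. Then $I(p)\setminus S\ne\emptyset$. The owner of each item in $I(p)\setminus S$ is unfinished, so it waits at an item of $I(p)\setminus S$ that it envies. This yields a cycle in $G_j(p)$, a contradiction. Hence all agents finish, and the process outputs $p$.

Let $\sigma=(x_1,\ldots,x_s)$ be the order in which the items enter $S$. The successful visit to $x_i$ takes place when $S=\{x_1,\ldots,x_{i-1}\}$, so $\sigma$ certifies $p$. Every visitor $a$ of $x_i$ satisfies $\best_j(a,S')=x_i$ for some $S'\subseteq\{x_1,\ldots,x_{i-1}\}$, and therefore belongs to $D_j(\sigma,x_i)$. Thus $x_i$ is visited at least once and at most $|D_j(\sigma,x_i)|\le n$ times.

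Let $c$ list the numbers of visits to the items, in the order of their first visits. Then $c\in[n]^s$ and $\prod_ic_i\le w_j(\sigma)$. The successful visit to an item is the last visit to it, so $\mathrm{Decode}_j(c)$ reproduces this process step by step.\qed
\end{proof}

\begin{theorem}\label{thm:tradeoff}
Let $r=\min\{n,m\}$. \goassign\ is solvable in time
\[
\OO^*\Big(\tbinom{\ell}{\alpha}\cdot2^{\OO(r)}\cdot\big(1+\tfrac{\ln n}{\alpha}\big)^{r}\cdot n^{(1-1/\alpha)r}\Big).
\]
\end{theorem}

\begin{proof}
Let $t=n^{1/\alpha}$. For each $s\in\{0,\ldots,r\}$ we run two searches.
\begin{enumerate}
\item For each layer $j$ and each $c\in[n]^s$ with $\prod_ic_i\le(n/t)^s$, test whether $\mathrm{Decode}_j(c)$ is pareto optimal in at least $\alpha$ layers.
\item For each set $J$ of $\alpha$ layers, let $j^*=\max J$. Try all ways to choose, for each $j\in J\setminus\{j^*\}$, a schedule $\sigma_j$ of length $s$ with $w_j(\sigma_j)>(n/t)^s$. Whenever these schedules enumerate the same set, apply Lemma~\ref{lem:complete}.
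\end{enumerate}
We answer \textsf{Yes} if either search succeeds, and such an answer is always correct. Conversely, let $p$ be pareto optimal in all layers of a set $J$ of size $\alpha$, and let $s=|I(p)|$. For each $j\in J$, Lemma~\ref{lem:decode} gives a vector and a certifying schedule. If one of the vectors has product at most $(n/t)^s$, then the first search finds $p$. Otherwise all the schedules have weight greater than $(n/t)^s$, and the second search succeeds.

By Lemma~\ref{lem:count}, the first search takes time $\OO^*((\mathrm{e}(1+\ln t)\,n/t)^s)$. The second search tries at most $t^{s(\alpha-1)}=(n/t)^s$ choices for each $J$, and spends time $\OO^*(2^{\OO(s)})$ on each of them.\qed
\end{proof}

If $\alpha=o(\log n)$, then $t\to\infty$, and so $(1+\ln t)/t\to0$. Together with $r\le n$ and $n^n\le\mathrm{e}^nn!$, this gives the following.

\begin{corollary}\label{cor:tradeoff}
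If $\alpha=o(\log n)$ and $\ell\le n^{\OO(1)}$, then \goassign\ is solvable in time $\OO^*(n!/2^{\omega(n)})$.
\end{corollary}

When there are few items, we can afford to try all schedules.

\begin{theorem}\label{thm:items}
\goassign\ is solvable in time $\OO^*\big(\binom{\ell}{\alpha}\,2^{\OO(m)}(m!)^{\alpha-1}\big)$. For $m\ge2$, this is $\OO^*(2^{\OO(\ell m\log m)})$.
\end{theorem}

\begin{proof}
Try each set $J$ of $\alpha$ layers, each $X\subseteq I$, and each choice of schedules enumerating $X$ for the layers in $J\setminus\{\max J\}$. There are at most $\binom{\ell}{\alpha}2^m(m!)^{\alpha-1}$ combinations, and we apply Lemma~\ref{lem:complete} to each. Correctness follows from Lemma~\ref{lem:certify}.\qed
\end{proof}

The problem is \textsf{W[1]}-hard for the parameter $m+\alpha$ \cite{SZ20}. Hence the factor $\binom{\ell}{\alpha}$ cannot be removed from Theorem~\ref{thm:items} unless $\textsf{FPT}=\textsf{W[1]}$.

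\section{A Smaller Kernel}
\label{sec:kernel}

Once an agent holds an item, Proposition~\ref{prop:po} depends on which items the agent ranks higher, but not on their order. This suggests the following definition.

\begin{definition}
The \emph{signature} of an agent $a$ for an item $x$ is the tuple $(S_1,\ldots,S_\ell)$, where $S_j=\bot$ if $a$ does not accept $x$ in layer $j$, and otherwise $S_j$ is the set of items that $a$ prefers to $x$ in layer $j$.
\end{definition}

\begin{theorem}\label{thm:kernel}
\goassign\ admits a kernel with at most $m(m+1)2^{m\ell}$ agents, and hence with $\OO(\ell m^32^{m\ell})$ list entries.
\end{theorem}

\begin{proof}
For each item there are at most $(2^{m-1}+1)^\ell\le2^{m\ell}$ signatures. For each item $x$ and each signature that occurs for $x$, mark $m+1$ agents that have this signature for $x$, or all of them if there are fewer. Then delete the unmarked agents. This takes polynomial time and leaves at most $m(m+1)2^{m\ell}$ agents.

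We delete the unmarked agents one at a time. Let $a$ be the next one, and let $J$ be any set of layers. We show that an assignment that is pareto optimal in all layers of $J$ exists before the deletion if and only if one exists after it. Since $a$ is unmarked, for every item $x$ there are $m+1$ marked agents with the same signature for $x$ as $a$. In any assignment, at least one of them has no item.

$(\Rightarrow)$ Let $p$ be such an assignment before the deletion. If $p(a)=b_\emptyset$, we restrict $p$ to the other agents. If $p(a)=x\in I$, we also give $x$ to a marked agent $a'$ that has no item and has the same signature for $x$ as $a$. In each layer of $J$, the agent $a'$ accepts $x$ and now envies exactly the items that $a$ envied. In both cases, the set of allocated items and the envy graphs of the layers in $J$ are unchanged, and no new item is envied. So Proposition~\ref{prop:po} applies.

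$(\Leftarrow)$ Let $p$ be such an assignment after the deletion, and extend it by $p(a)=b_\emptyset$. Legality and the envy graphs are unaffected. Suppose that $a$ envies an item $x$ in a layer $j\in J$. Some marked agent without an item has the same signature for $x$ as $a$. This agent accepts $x$ in layer $j$, and hence envies it. Therefore $x\in I(p)$, and Proposition~\ref{prop:po} applies again.\qed
\end{proof}

\section{Conclusion and Future Research}
\label{sec:conclusion}

We showed that the dependence on the number of agents in \goassign\ can be reduced from $n!$ to $(n!)^{o(1)}$ for every fixed $\alpha$. We also obtained a superexponential saving for $\alpha=o(\log n)$ and polynomially many layers, and we improved both the running time and the kernel for the parameter $m+\ell$. The gain in Theorem~\ref{thm:main} is asymptotic and appears only for extremely large $n$. The following questions remain open.
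\begin{enumerate}
\item Is time $\OO^*((n!)^{o(1)})$ possible for unrestricted $\alpha$? By the reductions of \cite{SZ20}, this would solve \textsc{$k\times k$ Permutation Clique} in time $2^{o(k\log k)}$.
\item Is time $2^{\OO(n+m+\ell)}$ possible, as Steindl and Zehavi asked? We do not know this even for $\alpha=\ell=2$.
\item Is there a kernel of size $2^{o(m\ell)}$?
\end{enumerate}

\end{document}
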